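# Implicit Bias of Conjugate-Gradient-like Adaptive Moment Estimation: The Damping Exponent Selects a Relative Margin Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

CG-like-Adam runs Adam on a conjugate gradient direction whose coefficient is divided by $t^a$. Existing analyses treat the damped term as a vanishing error. We ask which classifier the algorithm learns, and find that this term can decide the answer however large $a$ is. We study logistic regression on separable data in general position, with the Fletcher–Reeves coefficient, one sample per step and learning rate $\alpha t^{-b}$. For an explicit exponent $\nu$, almost surely no margin exceeds $(\nu+a)\ln t+O(1)$ and the loss decays no faster than $t^{-\nu}$. The only possible separating limit direction is that of a relative margin machine: the vector of least weighted norm with all margins in $[\nu,\nu+a]$. Under a geometric condition on the data, convergence to it has probability one. In particular, one redundant example, which changes no maximum-margin classifier, can steer the algorithm to any vertex of the margin polyhedron.

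## 1. Introduction

Deep networks are usually trained until they classify the whole training set correctly. Many parameter vectors do so, and the optimizer chooses among them. This choice is called its implicit bias. The standard model for studying it is logistic regression on separable data.

Adam [1] and its variant AMSGrad [2] have been combined with the nonlinear conjugate gradient method [3]. Kobayashi and Iiduka proposed CoBA [4], in which a damped conjugate direction enters the first moment. Tian, Xu, Zhang and Li proposed CG-like-Adam [5], which divides the conjugate coefficient by $t^a$ and uses the resulting direction in both moments. Their experiments reach full training accuracy and show differences in test accuracy between the optimizers. Neither paper studies which solution is selected. Both assume that the conjugate coefficient is bounded ([4, Theorem 3.1], [5, Lemma 3]), which makes the damped term a vanishing perturbation.

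For other optimizers much is known. Gradient descent and SGD converge in direction to the Euclidean maximum-margin classifier [6, 7, 8], as do momentum methods and Adam with a stability constant [9]. AdaGrad maximizes the margin in the norm of its limiting preconditioner [10]. Full-batch Adam without a stability constant maximizes the $\ell_\infty$ margin [11]. The roles of that constant and of the learning rate are examined further in [12, 13].

The closest results concern per-sample updates. Baek, Song and Yun [14] identify the limit of a proxy for incremental Adam, assuming that it converges in direction, as a maximum-margin classifier in a data-dependent norm. Li, Tang and Zou [15] show that per-sample normalized methods can converge to a sample-averaged direction instead.

CG-like-Adam leads to a different problem, in which margins are also bounded from above. This is the relative margin machine, which Shivaswamy and Jebara [16] designed as an explicit regularizer. Vaswani et al. [17] obtain a related effect by preconditioning with the data covariance, which changes the norm but adds no upper constraint. To our knowledge, the two-sided problem has not previously been identified as the implicit bias of an optimizer.

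Our proofs borrow the comparison of $x_t$ with a point moving like $\ln t$ from [6, 7], the use of the limiting preconditioner from [10], and the fluid-limit method from queueing theory [18]. The new observation is that the averaged conjugate term is a descent direction for a convex function that penalizes *large* margins.

The contributions, all for the Fletcher–Reeves coefficient with one sample per step, are the following.

(i) We prove an almost sure ceiling on all margins and a lower bound on the loss (Theorem 3.1). No bound on the coefficient, the directions or the second moment is assumed.

(ii) We show that convergence to a separating direction, power-law decay of the loss, and convergence to the relative margin machine are equivalent (Theorem 3.2). This identifies the limit and the exact loss exponent.

(iii) We prove that these properties hold almost surely under a condition on the data (Theorem 3.3). The condition can always be met by adding one easy example, and that example can dictate the limit (Corollary 3.1). Convergence for arbitrary data is not proved.

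## 2. Preliminaries

### 2.1. Notation

We write $[N]=\{1,\dots,N\}$, $r^\pm=\max\{\pm r,0\}$, and $\|\cdot\|$ for the Euclidean or operator norm. Squares and maxima of vectors are taken coordinatewise. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the data, the parameters and the sample path, but not on time. The relation $F\asymp G$ means $cG\le F\le CG$.

### 2.2. Logistic Regression, Maximum Margin and Relative Margin

**Logistic regression.** Let $z_1,\dots,z_N\in\mathbb R^p$, $N\ge2$, be feature vectors multiplied by their labels $\pm1$. The margins of $x$ and their extremes are
$$\mu_i(x)=\langle z_i,x\rangle,\qquad s(x)=\min_i\mu_i(x),\qquad S(x)=\max_i\mu_i(x).$$
The loss is $f(x)=\frac1N\sum_i\ln(1+e^{-\mu_i(x)})$. The loss of example $i$ has gradient $-\phi_i(x)z_i$, where $\phi_i=1/(1+e^{\mu_i})$.

**Maximum margin.** The margin polyhedron is $\mathcal P=\{x:s(x)\ge1\}$. A maximum-margin classifier for a given norm is a point of least norm in $\mathcal P$.

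**Relative margin.** The smallest possible ratio of the largest margin to the smallest is the value of a linear program:
$$\theta=\min\{S(x):x\in\mathcal P\}\ge1.\tag{1}$$
For a damping exponent $a$ and a learning rate exponent $b$, put
$$\nu=\min\Big\{1-b,\ \frac a{\theta-1}\Big\},\qquad \mathcal M=\{x:\ \nu\le\mu_i(x)\le\nu+a\ \text{ for all } i\},\tag{2}$$
with $a/0=\infty$. The set $\mathcal M$ is nonempty because $\theta\nu\le\nu+a$. For a positive definite diagonal matrix $P$, define
$$x^*(P)=\arg\min_{x\in\mathcal M}\ \langle x,P^{-1}x\rangle.\tag{3}$$
Up to scale, this is the hard-margin relative margin machine [16], without intercept, with ratio bound $\max\{\theta,\,1+a/(1-b)\}$.

### 2.3. Conjugate-Gradient-like Direction

With the Fletcher–Reeves coefficient, the direction of [5] is $d_1=g_1$ and
$$d_t=g_t-\frac{1}{t^a}\,\frac{\|g_t\|^2}{\|g_{t-1}\|^2}\,d_{t-1}.\tag{4}$$
The minus sign is that of [4, 5]. The classical method, written for a step along $-d_t$, has a plus sign. Our results depend on this difference.

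## 3. Implicit Bias of CG-like-Adam

### 3.1. The Algorithm and Its Averaged Update

We study Algorithm 2 of [5] with a constant momentum parameter.

> **Algorithm 1 (CG-like-Adam).** Take $x_1\in\mathbb R^p$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\epsilon>0$ and $m_0=v_0=\hat v_0=0$. For $t=1,2,\dots$:
>
> 1. Draw $i_t$, set $g_t=-\phi_{i_t}(x_t)z_{i_t}$, and compute $d_t$ by (4).
> 2. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)d_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)d_t^2$.
> 3. Set $\hat v_t=\max\{\hat v_{t-1},\,v_t/(1-\beta_2^t)\}$ and $P_t=\operatorname{diag}(\hat v_t+\epsilon)^{-1/2}$.
> 4. Set $x_{t+1}=x_t-\alpha_tP_tm_t/(1-\beta_1^t)$.

**Mechanism.** When a hard example follows an easy one, the coefficient in (4) is huge, and the step lowers the easy example's margin. Lemma 4 shows that the average of $-d_t$ is, to leading order,
$$-\nabla f(x)-\lambda\nabla E(x),\qquad E(x)=1+\sum_j\frac{e^{\mu_j(x)}}{\|z_j\|^2},\qquad \lambda\asymp t^{-a}e^{-2s(x)^+}.\tag{5}$$
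When $s>0$, the two terms have sizes $e^{-s}$ and $t^{-a}e^{S-2s}$. They balance at $S-s=a\ln t$. Margins themselves grow like $\ln t$, so no fixed value of $a$ makes the second term negligible on all data.

### 3.2. Assumptions and Convergence Analysis

**A 3.1.** The data are separable, that is, $\mathcal P\neq\emptyset$, and no $z_i$ has a zero coordinate.

**A 3.2.** We have $a>0$ and $\alpha_t=\alpha t^{-b}$ with $\alpha>0$ and $0<b<1$. The indices $i_t$ are either independent and uniform on $[N]$, or read from successive independent uniform permutations.

**A 3.3.** If $a\le(1-b)(\theta-1)$, then all minimizers in (1) have the same margins $\mu_1,\dots,\mu_N$.

A 3.1 is also used in [14]. A 3.2 includes the range $a\ge\frac12$, $\frac12\le b<1$ of [5, Corollary 3.1].

A 3.3 holds whenever every $\min\{N,p\}$ of the examples are linearly independent. Indeed, for $\theta>1$ a dual solution of (1) is a nontrivial linear relation among the $z_i$. The examples in its support then span $\mathbb R^p$, and complementary slackness fixes their margins.

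**Theorem 3.1.** *Under A 3.1 and A 3.2, almost surely there are $c,C>0$ such that for all $t$,*
$$S(x_t)\le(\nu+a)\ln t+C,\qquad s(x_t)\le\nu\ln t+C,\qquad \min\{f(x_t),\|\nabla f(x_t)\|\}\ge c\,t^{-\nu}.$$

*Proof.* See Appendix B. ∎

It follows that $\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2$ is at least a positive constant times $T^{-2\nu}$. If $2a<(1-b)(\theta-1)$, this is slower than the rate $T^{b-1}\ln T$ obtained in [5] for bounded coefficients. That rate therefore does not extend to separable logistic regression, for any $a$.

**Theorem 3.2.** *Under A 3.1–A 3.3, the following are almost surely equivalent.*

*(i) $x_t/\|x_t\|$ converges to a vector $w$ with $s(w)>0$.*

*(ii) $f(x_t)=t^{-\ell+o(1)}$ for some $\ell>0$.*

*(iii) $P_t$ is eventually equal to a matrix $P_\infty$, and*
$$\frac{x_t}{\ln t}\longrightarrow x^*(P_\infty),\qquad f(x_t)=t^{-\nu+o(1)}.$$

*Proof.* See Appendix C. ∎

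There is thus a transition at $a=(1-b)(\theta-1)$. Above it, the loss exponent is $1-b$ and the margin ratio is capped at $1+a/(1-b)$. Below it, the limit minimizes the margin ratio and the exponent falls to $a/(\theta-1)$. In both cases, convergence to a separator whose ratio exceeds $1+a/\nu$ has probability zero.

The obstacle to proving (i)–(iii) is feedback through $\lambda$. Lowering the largest margin might lower the smallest one faster, and so strengthen the second term in (5). The next condition excludes this.

**A 3.4.** Suppose that $S(x)>0$ and $0\le(\nu+a)s(x)\le\nu S(x)$. Whenever $j,j'$ attain $S(x)$, possibly with $j=j'$, and $i$ attains $s(x)$,
$$z_{j',q}\,(z_{j,q}-z_{i,q})>0\qquad\text{for all }q\in[p].$$

In words, the easiest examples share an orthant and lie farther out in it than the hardest ones.

**Theorem 3.3.** *Under A 3.1–A 3.4, statements (i)–(iii) of Theorem 3.2 hold almost surely.*

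*Proof.* See Appendix D. ∎

The theorem holds for every $x_1,\alpha,\beta_1,\beta_2$ and $\epsilon$. It applies, for example, to the following data.

**Corollary 3.1.** *Let $z_1,\dots,z_N$ satisfy A 3.1.*

*(a) Add an example $z_0=\sum_i\kappa_iz_i$ with all $\kappa_i>1$ and $|z_{0,q}|>|z_{i,q}|$ for all $i,q$. Then $\mathcal P$ is unchanged, and the enlarged data satisfy A 3.4.*

*(b) Suppose that the data span $\mathbb R^p$, and fix $a,b$ as in A 3.2. For every vertex $w$ of $\mathcal P$ there is such a $z_0$ for which Algorithm 1, run on the enlarged data, satisfies $x_t/\|x_t\|\to w/\|w\|$ almost surely.*

*Proof.* See Appendix E. ∎

Since $\mathcal P$ is unchanged, the added example does not affect the maximum-margin classifier of any fixed norm.

## 4. Examples

The limits below are computed exactly from Theorem 3.3.

### 4.1. Comparison with the Maximum-Margin Classifier

Take $b=\frac12$ and
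$$z_1=(1,1),\qquad z_2=(3,4),\qquad z_3=2z_1+z_2=(5,6).$$
Then $\theta=3$, attained only at $(3,-2)$.

To check A 3.4, suppose that the margins are nonnegative and not all zero. Example 1 is not maximal and example 3 is not minimal. Example 2 is maximal only if $\mu_1=0$, and then only example 1 is minimal. Since $0<z_1<z_2<z_3$ coordinatewise, the condition holds. Hence, almost surely,
$$\frac{x_t}{\ln t}\longrightarrow\begin{cases}\big(\tfrac{3a}2,\,-a\big),&0<a\le1,\\[2pt] \big(\tfrac52-a,\ a-2\big),&1\le a\le2.\end{cases}$$

In the first case $\mathcal M$ is a single point. In the second, the displayed vector $x$ has margins $\frac12$, $a-\frac12$ and $a+\frac12$. For every positive diagonal $P$ we have $P^{-1}x=Az_1-Bz_3$, with
$$B=(P^{-1}x)_1-(P^{-1}x)_2>0,\qquad A=(P^{-1}x)_1+5B>0.$$
These are the optimality conditions for (3).

The maximum-margin classifier in the same norm is a positive multiple of $Pz_1$, so both its weights are positive. For every $a<2$, CG-like-Adam gives the second feature the opposite sign.

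### 4.2. Comparison with Least Squares

Let $z_1,\dots,z_N$ be linearly independent with no zero coordinates, and add $z_0$ as in Corollary 3.1(a). Then $\theta=\sum_i\kappa_i$, attained exactly when $\mu_1=\dots=\mu_N=1$.

For $a\le(1-b)(\theta-1)$, the limit direction is therefore that of the least-squares interpolant of the $N$ original labels with least $P_\infty^{-1}$-norm. For larger $a$, it solves the maximum-margin problem with the one extra constraint $\mu_0\le1+a/(1-b)$.

## 5. Conclusion

On separable data, the damped Fletcher–Reeves term acts as a barrier against large margins. The exponent $a$, introduced to secure convergence, is also a regularization parameter: it is the width of the interval containing the limiting normalized margins.

We do not know whether the equivalent statements of Theorem 3.2 can fail without A 3.4. Larger batches, constant learning rates, the other conjugate coefficients and nonlinear models also remain open. In particular, these asymptotic results are not claimed to explain the CIFAR experiments of [5].

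## Appendix A. Proof of Some Lemmas

Assume A 3.1 and A 3.2 throughout. Let $E$ be as in (5), and put
$$\Phi(x)=\frac{\sum_ie^{-\mu_i(x)}}{1+\sum_ie^{-\mu_i(x)}},\qquad \omega(t)=t^{-a}\Phi(x_t)E(x_t),\qquad \Lambda(t)=\Phi(x_t)\big(1+\omega(t)\big).$$
Thus $\omega$ measures the ratio of the two terms in (5), and $\Lambda$ their total size. The functions $\ln\phi_i$, $\ln\Phi$ and $\ln E$ have bounded first and second derivatives. Also
$$\Phi\le1,\qquad \Phi\asymp\max_i\phi_i\asymp e^{-s^+},\qquad E\asymp\max_i\phi_i^{-1}\asymp e^{S^+}.\tag{A.1}$$

Divide time into blocks $I_k=\{t_k,\dots,t_{k+1}-1\}$, where $t_1=1$, $t_{k+1}=t_k+L_k$ and $L_k=\lceil t_k^{b/2}\rceil$. Set
$$X_k=x_{t_k},\quad Q_k=P_{t_k},\quad h_k=\alpha_{t_k}L_k,\quad \tau_k=\ln t_k,\quad \omega_k=\omega(t_k),\quad \Lambda_k=\Lambda(t_k).$$
A subscript $k$ on a function of $x$ means evaluation at $X_k$, and $\Delta F_k=F_{k+1}-F_k$. Then
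$$h_k\to0,\qquad h_k\asymp t_k^{1-b}\Delta\tau_k,\qquad \ln\omega_k=S_k^+-s_k^+-a\tau_k+O(1).\tag{A.2}$$

**Lemma 1.** *Almost surely the following hold.*

*(a) The fraction of $t\in I_k$ with $i_t=i$ tends to $1/N$. For $i\ne j$, the fraction with $(i_{t-1},i_t)=(j,i)$ tends to a constant $\pi>0$ that does not depend on $i,j$.*

*(b) Each finite word that occurs in the sequence $(i_t)$ occurs inside $I_k$ for all large $k$.*

*Proof.* In both sampling schemes, the sequence consists of independent, identically distributed epochs of length $N$. The mean pair frequency is $\pi=N^{-2}$ for independent sampling and $\pi=(N+1)N^{-3}$ for permutations.

The counts in an epoch depend only on that epoch and the preceding one. Apply Hoeffding's inequality separately to even and odd epochs. Any fixed deviation in (a) then has probability at most $Ce^{-cL_k}$.

A word that has positive probability of occurring does so within a fixed number of consecutive epochs. It is therefore absent from $I_k$ with probability at most $Ce^{-cL_k}$. Since $L_k\ge k^{b/2}$ and there are countably many words, the Borel–Cantelli lemma proves both claims. ∎

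From now on we fix a sample path with these properties. All remaining arguments are deterministic.

**Lemma 2.** *We have $\|x_{t+1}-x_t\|_\infty\le\alpha_t/\sqrt{1-\beta_2}$. With $i=i_t$ and $j=i_{t-1}$,*
$$d_t=-\phi_i(x_t)z_i+t^{-a}\,\frac{\phi_i(x_t)^2\|z_i\|^2}{\phi_j(x_t)\|z_j\|^2}\,z_j+o(\Lambda(t)).\tag{A.3}$$
*Moreover $\|m_t\|\le C\Lambda(t)$ and $\|v_t\|\le C\Lambda(t)^2$.*

*Proof.* For each coordinate $q$,
$$\frac{|m_{t,q}|}{1-\beta_1^t}\le\max_{r\le t}|d_{r,q}|,\qquad \hat v_{t,q}\ge(1-\beta_2)\max_{r\le t}d_{r,q}^2.$$
This gives the step bound. Consequently $x_t$ moves by $o(1)$ over any three consecutive blocks. On those blocks, each of $\phi_i(x_t)$, $E(x_t)$, $t^{-a}$, $\alpha_t$ and $\Lambda(t)$ is constant up to a factor $1+o(1)$.

The vector $e_t=d_t/\|g_t\|^2$ satisfies $e_t=g_t/\|g_t\|^2-t^{-a}e_{t-1}$. By (A.1),
$$\frac{\|e_t\|}{E(x_t)}\le C+Ct^{-a}\frac{\|e_{t-1}\|}{E(x_{t-1})},$$
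so $\|e_t\|\le CE(x_t)$. Now (A.3) follows from
$$d_t=g_t-t^{-a}\|g_t\|^2\Big(\frac{g_{t-1}}{\|g_{t-1}\|^2}-(t-1)^{-a}e_{t-2}\Big).$$

In particular $\|d_t\|\le C\Lambda(t)$. Hence
$$\frac{\|m_t\|}{\Lambda(t)}\le(\beta_1+o(1))\frac{\|m_{t-1}\|}{\Lambda(t-1)}+C,$$
and this ratio is bounded. The same argument bounds $\|v_t\|/\Lambda(t)^2$. ∎

**Lemma 3.** *For every coordinate $q$,*
$$\hat v_{t,q}+\epsilon\asymp1+\max_{r\le t}\Lambda(r)^2.\tag{A.4}$$
*In particular $Q_k\succeq c\|Q_k\|I$. Also $P_t=Q_k(I+o(1))$ uniformly for $t\in I_k$.*

*Proof.* The upper bound in (A.4) follows from Lemma 2. For the lower bound, take $r\in I_k$ with $k$ large, and distinct indices $i,j$ attaining $s(x_r)$ and $S(x_r)$. The pair $(j,i)$ occurs in $I_{k-1}$, ending at some time $r'$. Since $z_{j,q}\neq0$ and $\Phi\le1$, (A.3) gives $|d_{r',q}|\ge c\Lambda(r)-C$. Thus $\hat v_{r,q}+\epsilon\ge c(1+\Lambda(r)^2)$, and monotonicity of $\hat v$ proves (A.4).

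Next fix $n$. For large $k$ and every $t\in I_k$, the word $(i_{t-n},\dots,i_t)$ also occurs in $I_{k-1}$, ending at some $t'$. By (A.3), $d_{t-r}-d_{t'-r}=o(\Lambda_k)$ for $0\le r<n$. Expanding the recursion for $v_t$ through $n$ steps gives
$$v_{t,q}\le v_{t',q}+(C\beta_2^n+o(1))\Lambda_k^2,$$
with $C$ independent of $n$. Since $v_{t',q}\le\hat v_{t_k,q}$, (A.4) yields
$$1\le\frac{\hat v_{t,q}+\epsilon}{\hat v_{t_k,q}+\epsilon}\le1+C\beta_2^n+o(1).$$
Let $k\to\infty$ and then $n\to\infty$. ∎

**Lemma 4.** *Put*
$$\lambda_k=\pi t_k^{-a}\sum_j\phi_j(X_k)^2\|z_j\|^2,\qquad A_{k,i}=\frac{\phi_i(X_k)}N,\qquad B_{k,i}=\frac{\lambda_ke^{\mu_i(X_k)}}{\|z_i\|^2}.$$
*Then*
$$\Delta X_k=h_kQ_k\Big[\sum_i(A_{k,i}-B_{k,i})z_i+o(\Lambda_k)\Big].\tag{A.5}$$
*Furthermore $\sum_iA_{k,i}\asymp\Phi_k$, $\sum_i(A_{k,i}+B_{k,i})\asymp\Lambda_k$, and*
$$\frac{A_{k,i}}{\Lambda_k}\le Ce^{s_k^+-\mu_i(X_k)},\qquad \frac{B_{k,i}}{\Lambda_k}\le Ce^{\mu_i(X_k)-s_k^+-a\tau_k}.\tag{A.6}$$

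*Proof.* Lemmas 2 and 3 give
$$\Delta X_k=-\alpha_{t_k}Q_k\sum_{t\in I_k}\big(m_t+o(\Lambda_k)\big).$$
Summing $m_t-\beta_1m_{t-1}=(1-\beta_1)d_t$ shows that $\sum_{I_k}m_t=\sum_{I_k}d_t+O(\Lambda_k)$, and $L_k\to\infty$.

Now average (A.3) using Lemma 1(a). Terms with $i=j$ in its second summand are $O(t_k^{-a}\Phi_k)=o(\Lambda_k)$, so they may also be assigned frequency $\pi$. Replacing $1/\phi_j=1+e^{\mu_j}$ by $e^{\mu_j}$ costs $O(t_k^{-a}\Phi_k^2)=o(\Lambda_k)$. This proves (A.5).

The other claims follow from (A.1), $\lambda_k\asymp t_k^{-a}\Phi_k^2$ and $\Lambda_k\ge\Phi_k$. ∎

**Lemma 5.** *Let $G_k$ be nondecreasing and let $\Delta F_k\to0$. Suppose that $\Delta F_k\le0$ for all large $k$ with $F_k\ge G_k$. Then $F_k\le G_k+C$.*

*Proof.* For large $k_0$, induction gives $F_k\le\max\{F_{k_0},G_k+1\}$ for $k\ge k_0$. ∎

In every application, $F_k$ is a Lipschitz function of $(X_k,\tau_k)$, so $\Delta F_k\to0$.

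**Lemma 6.** *There is a constant $K$ such that, for all large $k$, $\omega_k\ge K$ implies $\Delta E_k\le0$. Moreover $\Delta E_k\le Ch_kt_k^a$ for all $k$.*

*Proof.* We have $\sum_iB_{k,i}z_i=\lambda_k\nabla E(X_k)$. Taking the inner product with a separating vector shows that $\|\nabla E\|\ge c(E-1)$. Also $\|\nabla E\|$ and $\|\nabla^2E\|$ are at most $CE$, and $\Delta X_k\to0$. For large $k$, Taylor's formula, (A.5) and Lemma 3 give
$$\begin{aligned}\Delta E_k&\le h_k\|Q_k\|\big[CE_k\Phi_k-ct_k^{-a}\Phi_k^2(E_k-1)^2+o(E_k\Lambda_k)\big]\\&\le h_k\|Q_k\|\,t_k^a\,\omega_k(C-c\,\omega_k).\end{aligned}$$
The second line uses $(E-1)^2\ge E^2-2E$ and $E_k\Phi_k=t_k^a\omega_k$. Both claims follow, because $\|Q_k\|\le\epsilon^{-1/2}$. ∎

The last two lemmas use Theorem 3.1, whose proof needs only Lemmas 1–6.

Suppose that $\Lambda_k$ is bounded. By (A.4) and monotonicity, $Q_k$ converges to a positive definite diagonal matrix $Q$. Put
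$$\langle x,x'\rangle_*=\langle x,Q^{-1}x'\rangle,\qquad W=Q\operatorname{span}\{z_i\}.$$
Orthogonal projection onto $W$ in this inner product preserves all margins, and $\|y\|_*\asymp\max_i|\mu_i(y)|$ on $W$. The projection $Y_k$ of $X_k$ satisfies
$$\Delta Y_k=h_k\Big[Q\sum_i(A_{k,i}-B_{k,i})z_i+o(\Lambda_k)\Big].\tag{A.7}$$

For fixed $y\in W$, define
$$V_k(y)=\tfrac12\|Y_k-\tau_ky\|_*^2,\qquad \rho_{k,i}=\mu_i(X_k)-\tau_k\mu_i(y),\qquad R_k=\tau_k+s_k^-.$$
Theorem 3.1 gives $|\rho_{k,i}|\le CR_k$ for large $k$. Expanding the square, we obtain
$$\Delta V_k(y)=h_k\sum_i(A_{k,i}-B_{k,i})\rho_{k,i}-\Delta\tau_k\langle Y_k-\tau_ky,y\rangle_*+o\big(R_k(h_k\Lambda_k+\Delta\tau_k)\big).\tag{A.8}$$

**Lemma 7.** *Suppose that $\Lambda_k$ is bounded, $0\le\ell_1<\ell_2$ and $\theta\ell_2<\ell_1+a$. There is $y\in W$ such that, for all large $k$ with $\ell_1\tau_k\le s_k^+\le\ell_2\tau_k$,*
$$\Delta V_k(y)\le R_k(-ch_k\Lambda_k+C\Delta\tau_k).$$
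*If also $\ell_2<1-b$, then for these $k$ we have $\Delta\tau_k=o(h_k\Lambda_k)$ and $\Delta V_k(y)\le-c\tau_kh_k\Lambda_k$.*

*Proof.* By (1), for small $\delta>0$ there is $y\in W$ with all margins in $[\ell_2+2\delta,\ \ell_1+a-2\delta]$. For each $i$, (A.6) gives two alternatives.

- Either $A_{k,i}\le Ct_k^{-\delta}\Lambda_k$, or $\mu_i(X_k)\le s_k^++\delta\tau_k$ and hence $\rho_{k,i}\le-\delta\tau_k$.
- Either $B_{k,i}\le Ct_k^{-\delta}\Lambda_k$, or $\mu_i(X_k)\ge s_k^++(a-\delta)\tau_k$ and hence $\rho_{k,i}\ge\delta\tau_k$.

If $s_k<0$, an index attaining it satisfies the stronger bound $\rho_{k,i}\le-\delta\tau_k-s_k^-$, and has $A_{k,i}\ge1/(2N)\ge c\Lambda_k$. Therefore
$$\sum_i(A_{k,i}-B_{k,i})\rho_{k,i}\le-cR_k\Lambda_k,$$
and (A.8) gives the first claim. The second follows from $h_k\Lambda_k\ge ct_k^{1-b-\ell_2}\Delta\tau_k$. ∎

**Lemma 8.** *If $\Lambda_k$ is bounded and $s_k^+/\tau_k\to\ell$, then $\ell=\nu$.*

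*Proof.* Theorem 3.1 gives $\ell\le\nu$. Suppose that $\ell<\nu$. Then $\theta\ell<\ell+a$ and $\ell<1-b$. We can therefore choose $\ell_1,\ell_2$ so that the second part of Lemma 7 applies to all large $k$, taking $\ell_1=0$ if $\ell=0$. Eventually $\Delta V_k(y)\le-\Delta\tau_k$, which contradicts $V_k(y)\ge0$. ∎

## Appendix B. Proof of Theorem 3.1

For $t\in I_k$ we have $x_t=X_k+o(1)$ and $\ln t=\tau_k+o(1)$. Here and below it therefore suffices to consider the times $t_k$.

**The case $\nu=1-b$.** Summing the bound in Lemma 6 gives $E_k\le Ct_k^{1-b+a}$, so $S_k\le(\nu+a)\tau_k+C$.

Suppose that $s_k\ge\nu\tau_k+H$, where $H\ge0$. Then (A.2) gives $\omega_k\le C$, and (A.5) gives
$$\Delta s_k\le Ch_k\Phi_k\le Ce^{-H}\Delta\tau_k,$$
with constants independent of $H$. For large $H$, the right side is at most $\nu\Delta\tau_k$. Lemma 5, with $F_k=s_k-\nu\tau_k$ and $G_k=H$, yields $s_k\le\nu\tau_k+C$.

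**The case $\nu=a/(\theta-1)$.** By (1), $s^+\le S^+/\theta$. Hence
$$\ln\omega_k\ge(1-1/\theta)\ln E_k-a\tau_k-C.$$
For large $H$, the inequality $\ln E_k\ge\theta\nu\tau_k+H$ thus implies $\omega_k\ge K$. Lemmas 5 and 6 give $S_k^+\le\theta\nu\tau_k+C$. Since $\theta\nu=\nu+a$ and $s^+\le S^+/\theta$, both margin bounds follow.

Finally, $f\ge c\Phi$ because $\ln(1+e^{-\mu_i})\ge\phi_i$, and $\|\nabla f\|\ge c\Phi$ by separability. By (A.1), $\Phi(x_t)\ge ct^{-\nu}$. ∎

## Appendix C. Proof of Theorem 3.2

Statement (iii) implies (i), because $s(x^*(P_\infty))\ge\nu>0$.

**(i) implies (ii).** Put $\vartheta=S(w)/s(w)$ and $\ell=\min\{1-b,\,a/(\vartheta-1)\}$. Eventually $s_k>0$, and $S_k=(\vartheta+o(1))s_k$. Since $s_k=O(\tau_k)$,
$$\ln E_k=\vartheta s_k+o(\tau_k),\qquad \ln\omega_k=(\vartheta-1)s_k-a\tau_k+o(\tau_k).\tag{C.1}$$

We first claim that $\limsup s_k/\tau_k\le\ell$. If $\ell=1-b$, this follows from Theorem 3.1. Otherwise apply Lemmas 5 and 6 with $F_k=\ln E_k$ and $G_k=\vartheta(\ell+\delta)\tau_k$, for arbitrary $\delta>0$.

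Next,
$$\ln(\Phi_k\omega_k)=(\vartheta-2)s_k-a\tau_k+o(\tau_k).$$
The affine function $r\mapsto(\vartheta-2)r-a$ is negative at $r=0$ and at $r=\ell$. Hence $\Phi_k\omega_k\to0$. So $\Lambda_k$ is bounded, and $\langle\cdot,\cdot\rangle_*$ is defined.

Set
$$\psi_k=s(w)\frac{\langle w,X_k\rangle_*}{\|w\|_*^2}=(1+o(1))s_k,$$
and fix $0<\ell'<\ell$. Along the indices with $\psi_k\le\ell'\tau_k$, (C.1) gives $\omega_k\to0$, and (A.2) gives $\Delta\tau_k=o(h_k\Phi_k)$. Since all $\mu_i(w)$ are positive, (A.5) yields
$$\Delta\psi_k\ge ch_k\Phi_k\ge\ell'\Delta\tau_k$$
for all large such $k$. Lemma 5, with $F_k=\ell'\tau_k-\psi_k$ and $G_k=0$, gives $\psi_k\ge\ell'\tau_k-C$.

Thus $s_k/\tau_k\to\ell$. This is (ii), because $f\asymp e^{-s}$ on $\{s\ge0\}$.

**(ii) implies (iii).** Now $s_k/\tau_k\to\ell>0$. Apply Lemmas 5 and 6 with $F_k=\ln E_k$ and $G_k=(\ell+a+\delta)\tau_k$, for arbitrary $\delta>0$. This gives $\limsup S_k/\tau_k\le\ell+a$. Therefore $\Lambda_k\le t_k^{-\ell+o(1)}\to0$, and Lemma 8 gives $\ell=\nu$.

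By Lemma 2, $v_t\to0$, whereas $\hat v_t\ge g_1^2>0$ in every coordinate. Hence $P_t$ is eventually equal to $P_\infty=Q$. Every $m_t$ lies in the span of the data, so $X_k-Y_k$ is eventually constant.

The sequence $Y_k/\tau_k$ is bounded, and all its limit points lie in $\mathcal M\cap W$. This set contains $x^*=x^*(Q)$, because projection onto $W$ preserves margins and does not increase $\|\cdot\|_*$. If $\theta\nu=\nu+a$, then A 3.3 shows that $\mathcal M\cap W$ is a single point, and the proof is complete.

Suppose that $\theta\nu<\nu+a$. Apply Lemma 7 with $\ell_1<\nu<\ell_2$ close to $\nu$. Eventually $R_k=\tau_k$, and summation gives
$$\sum_{k<n}\tau_kh_k\Lambda_k=O(\tau_n^2).\tag{C.2}$$

Now take $y=x^*$ in (A.8), and fix $\delta>0$. All margins of $x^*$ lie in $[\nu,\nu+a]$. By (A.6), for large $k$ and each $i$:

- either $A_{k,i}\le Ct_k^{-\delta}\Lambda_k$ or $\rho_{k,i}\le2\delta\tau_k$;
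- either $B_{k,i}\le Ct_k^{-\delta}\Lambda_k$ or $\rho_{k,i}\ge-2\delta\tau_k$.

Since $\delta$ is arbitrary, the first term of (A.8) is at most $o(\tau_kh_k\Lambda_k)$.

Optimality in (3) gives $\langle x-x^*,x^*\rangle_*\ge0$ for all $x\in\mathcal M$. The limit points of $Y_k/\tau_k$ lie in $\mathcal M$, so the second term of (A.8) is at most $o(\tau_k\Delta\tau_k)$. Summing and using (C.2), we obtain $V_n(x^*)=o(\tau_n^2)$. Hence $X_n/\tau_n\to x^*$. ∎

## Appendix D. Proof of Theorem 3.3

We use A 3.4 in the following form. Let $x$ be as in that assumption. Let $u$ be a convex combination of examples attaining $S(x)$, and $w$ a convex combination of examples attaining $s(x)$. Then
$$\langle u-w,Pu\rangle>0\quad\text{for every positive definite diagonal }P.\tag{D.1}$$

**Step 1: $\omega_k$ is bounded.** Let $D=\ln(\Phi E)$. Then $\nabla D(X_k)=u_k-\zeta_kw_k$, where
$$u_k=\frac{\nabla E(X_k)}{E_k},\qquad w_k=\frac{\sum_ie^{-\mu_i(X_k)}z_i}{\sum_ie^{-\mu_i(X_k)}},\qquad \zeta_k=1-\Phi_k.$$
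We claim that $\Delta D_k\le0$ whenever $\omega_k$ is sufficiently large.

Otherwise there is a subsequence with $\omega_k\to\infty$ and $\Delta D_k>0$. Along it $S_k\to\infty$. Passing to a further subsequence, assume that $u_k,w_k,\zeta_k$ and $Q_k/\|Q_k\|$ converge to $u,w,\zeta$ and $P$. Here $P\succ0$ by Lemma 3, and $u\neq0$ by separability. Since $\lambda_kE_k\asymp\Phi_k\omega_k$, (A.5) becomes
$$\Delta X_k=-h_k\|Q_k\|\lambda_kE_k\,(Pu+o(1)).$$
Taylor's formula and $\Delta D_k>0$ now give
$$(1-\zeta)\langle u,Pu\rangle+\zeta\langle u-w,Pu\rangle\le0.\tag{D.2}$$

This forces $\zeta>0$, so $s_k$ is bounded below along the subsequence. The margin vectors of $X_k/S_k$ are then bounded. Along a further subsequence they converge to the margin vector of some $x$, with $S(x)=1$ and $s(x)\ge0$.

Eventually $S_k\ge s_k+a\tau_k$ by (A.2), and $s_k\le\nu\tau_k+C$ by Theorem 3.1. Hence $(\nu+a)s(x)\le\nu S(x)$. Because $S_k\to\infty$, the weights in $u_k$ concentrate on the indices attaining $S(x)$, and their sum tends to one. Likewise, the weights in $w_k$ concentrate on the indices attaining $s(x)$. Thus (D.1) applies and contradicts (D.2).

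The claim follows. Lemma 5 gives $D_k\le a\tau_k+C$, so $\omega_k$ and $\Lambda_k$ are bounded.

**Step 2: a limiting path.** We next show that $s_k^+/\tau_k$ converges. Suppose that it does not. Choose
$$\liminf_k\frac{s_k^+}{\tau_k}<\ell_1<\ell_2<\limsup_k\frac{s_k^+}{\tau_k}\le\nu,$$
with $\ell_1$ so close to $\ell_2$ that $\theta\ell_2<\ell_1+a$.

The increments of $s_k^+/\tau_k$ tend to zero. There is therefore a sequence of intervals $[k',k'']$, with $k'\to\infty$, on which $s_k/\tau_k\in[\ell_1,\ell_2]$ and for which
$$s_{k'}/\tau_{k'}\to\ell_2,\qquad s_{k''}/\tau_{k''}\to\ell_1.$$
Since $V_{k'}(y)=O(\tau_{k'}^2)$, Lemma 7 gives
$$\sum_{k'\le k<k''}h_k\Lambda_k=O(\tau_{k'}),\qquad \tau_{k''}/\tau_{k'}\to1.\tag{D.3}$$

On each interval introduce a new time variable, in which block $k$ has duration
$$\frac{h_k}{\tau_{k'}}\sum_i(A_{k,i}+B_{k,i}).$$
Interpolate the points $Y_k/\tau_{k'}$ linearly in this time. On block $k$, assign the weights $A_{k,i}$ and $B_{k,i}$, each divided by $\sum_j(A_{k,j}+B_{k,j})$.

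The block durations tend to zero uniformly, and their sums are bounded by (D.3). By (A.7), the paths are uniformly Lipschitz, and they start in a bounded set. Extend the paths by constants and the weights by zero to a common interval.

Along a subsequence, the total durations converge to some $U$ and the paths converge uniformly to a Lipschitz path $\xi$. The weights converge weak-* in $L^\infty$ to nonnegative functions $\mathsf a_i,\mathsf b_i$. On $[0,U]$,
$$\dot\xi=Q\sum_i(\mathsf a_i-\mathsf b_i)z_i\ \text{ a.e.},\qquad s(\xi(0))=\ell_2,\qquad s(\xi(U))=\ell_1.\tag{D.4}$$
Also $\ell_1\le s(\xi)\le\ell_2$, and Step 1 gives $S(\xi)\le s(\xi)+a$. By (A.6), almost everywhere
$$\mathsf a_i>0\ \Rightarrow\ \mu_i(\xi)=s(\xi),\qquad \mathsf b_i>0\ \Rightarrow\ \mu_i(\xi)=s(\xi)+a.\tag{D.5}$$

**Step 3: the smallest margin cannot fall.** Write $\dot s$ for the derivative of $s(\xi)$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence, at almost every time, $\mu_i(\dot\xi)=\dot s$ for every index whose margin equals $s(\xi)$ or $s(\xi)+a$.

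Put $\mathsf A=\sum_i\mathsf a_i$ and $\mathsf B=\sum_i\mathsf b_i$. Then (D.4) and (D.5) give
$$\|\dot\xi\|_*^2=(\mathsf A-\mathsf B)\,\dot s.$$

Suppose that $\dot s<0$ at such a time. Then $\dot\xi\neq0$, so $\mathsf B>\mathsf A$ and $S(\xi)=s(\xi)+a$. Since $0<s(\xi)\le\nu$, assumption A 3.4 applies at $\xi$.

Set $u=\sum_i\mathsf b_iz_i/\mathsf B$ and $w=\sum_i\mathsf a_iz_i/\mathsf A$. If $\mathsf A=0$, let $w$ be any example attaining $s(\xi)$. Both $u$ and $w$ have inner product $\dot s$ with $\dot\xi=Q(\mathsf Aw-\mathsf Bu)$. By (D.1),
$$0=\langle u-w,\dot\xi\rangle=-\mathsf A\langle u-w,Q(u-w)\rangle-(\mathsf B-\mathsf A)\langle u-w,Qu\rangle<0.$$
This is impossible. Thus $\dot s\ge0$ almost everywhere, which contradicts (D.4).

Therefore $s_k^+/\tau_k$ converges, and its limit is $\nu$ by Lemma 8. Statement (ii) holds, and Theorem 3.2 gives (i) and (iii). ∎

## Appendix E. Proof of Corollary 3.1

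(a) Suppose that $\mu_1(x),\dots,\mu_N(x)$ are nonnegative and not all zero. Then
$$\mu_0(x)=\sum_i\kappa_i\mu_i(x)>\max_{i\ge1}\mu_i(x).$$
The new constraint is therefore redundant. In A 3.4 we must have $j=j'=0$ and $i\ge1$, and the required inequality follows from $|z_{0,q}|>|z_{i,q}|$.

(b) The examples with $\mu_i(w)=1$ span $\mathbb R^p$, so they generate a cone with nonempty interior. Choose $u$ in that interior with no zero coordinate. It is a strictly positive combination of those examples. Hence $w$ is the unique minimizer of $\langle u,\cdot\rangle$ on $\mathcal P$, and $\langle u,w\rangle>0$.

For small $\delta>0$, the vector $u-\delta\sum_{i=1}^Nz_i$ remains in the cone. So $u$ is also a strictly positive combination of all the examples, and $z_0=Mu$ meets the conditions of (a) for large $M$.

For the enlarged data, $\theta=M\langle u,w\rangle$, attained only at $w$. Thus A 3.3 holds. Increase $M$ until $a\le(1-b)(\theta-1)$. Then $\mathcal M=\{\nu w\}$, and Theorem 3.3 gives $x_t/\ln t\to\nu w$ almost surely. ∎
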